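# Attaining the Holevo bound globally in any dimension: a local-to-global principle for quantum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement that attains a quantum precision bound usually depends on the unknown parameter. We determine when this dependence can be removed. Consider any sequence of models with finitely many parameters, not necessarily made of independent copies, in which the parameters can be estimated at the right rate. We prove that a family of limiting distributions, each attainable at its own point, is attained by a single estimator if and only if it satisfies a weak continuity condition, the ε–δ form of Baire class one. On bounded parameter sets, the rate assumption follows from two inequalities on the fidelity.

We then treat identical copies of a state on a separable Hilbert space. Suppose only that the model is injective and that its Fisher information, defined through the fidelity, is finite everywhere. Then the Holevo bound is the exact asymptotic precision limit for the parameter vector at almost every point, among all estimators. No condition on rank, spectrum or smoothness is needed. If the square root of the state is differentiable and the derivatives of the state are linearly independent, the bound is attained at every point, also in the presence of nuisance parameters.

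## 1. Introduction

Quantum estimation theory asks how accurately the parameters of a family of states can be inferred from measurements [2,3]. For many identical copies, the benchmark for the mean square error (MSE) is the Holevo bound. The measurement associated with this bound is built from the derivatives of the state at the true parameter, which the experimenter does not know. The bound becomes operational only when one estimator attains it throughout the model.

Attainability has been established through Gaussian approximation for qubits [4] and for qudits with non-degenerate spectrum [5,9]. The approach through the quantum central limit theorem [6] gives locally optimal estimators for more general finite-dimensional models [7], and matching local lower bounds are proved in [8]. Yang, Chiribella and Hayashi [1] constructed a globally optimal estimator for finite-dimensional $C^2$ models whose states have full rank and non-degenerate spectrum. In infinite dimension there are results for Gaussian shifts [2] and pure states [10], while general discussions such as [11] appeal to the finite-dimensional theorems.

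The construction in [1] follows the two-step method [12]: some copies locate the parameter, and the rest are measured optimally near the first estimate. Its analysis needs a Gaussian approximation that is uniform on compact sets and has an explicit rate. This route meets three obstacles. Such estimates are unavailable for general infinite-dimensional models. Uniform convergence to the optimal distribution is sometimes impossible (Section 7.1). Finally, a single copy of a correlated system leaves no copies to spare for the first step.

Reference [1] also shows that the one-parameter lower bound requires nothing beyond the fidelity. This suggests asking whether the multiparameter theory, including global attainability, can rest on equally little. We prove the following.

1. **Local optimality can be made global.** Take any sequence of models with finitely many parameters that admits a preliminary estimator of the right rate. Theorem 1 gives a necessary and sufficient condition for a family of limiting distributions to be attained by one estimator. Independence, Gaussian limits and uniform convergence are not assumed. Theorem 2 obtains the preliminary estimator from upper and lower bounds on the fidelity when the parameter set is bounded.
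2. **The Holevo bound is exact almost everywhere.** For identical copies from an injective model with finite fidelity information, no estimator of the parameter vector beats the bound on a set of positive measure, and one estimator attains it almost everywhere (Corollary 1).
3. **Differentiability gives attainability everywhere.** For a continuous injective model, one estimator attains the bound at every point where $\sqrt{\rho_t}$ is differentiable and the derivatives of $\rho_t$ are independent (Theorem 4). If the parameter set is bounded and the model extends continuously and injectively to its closure, the actual MSE attains the bound too, with an asymptotically unbiased estimator (Theorem 5). Attainability under asymptotic unbiasedness is listed as unknown in [1, Table 2].

Several ideas come from earlier work. Deriving almost everywhere differentiability from a Hellinger condition, and constructing efficient estimators without continuity of the derivative, are due to Le Cam in the classical case [13]. Hájek's projection and the translation argument against superefficiency are also classical [14]. Gentle measurement of randomly placed cells appears in universal compression [15,16]. Theorem 2 combines conditions of Ibragimov–Has'minskii type [20] with an estimate related to that of Barnum and Knill [19]. The local measurement is a version of the construction in [6,7], with an Arthurs–Kelly pointer [22]. The main new ingredient is a gentle measurement of a partition whose cell sizes adapt to how far each local estimator remains accurate.

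Section 2 fixes the conditions on estimators, and Section 3 proves the local-to-global principle. Section 4 develops the Holevo bound in arbitrary dimension. Sections 5 and 6 treat identical copies, and Section 7 gives applications. Technical lemmas are proved in the appendices.

*Notation.* Hilbert spaces are separable. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Hilbert–Schmidt (HS) operators have inner product $\langle a,b\rangle=\operatorname{Tr}a^\dagger b$ and norm $\|\cdot\|_2$. We write $|x|_W^2=x^TWx$, and $N[0,V]$ for the centred normal distribution with covariance $V$.

## 2. Local asymptotic covariance for general models

Let $\Theta\subset\mathbb R^m$ be open. For each $n$, let $\{\rho^n_t\}_{t\in\Theta}$ be any family of states on a Hilbert space $\mathcal H_n$, and fix a rate $r_n\to\infty$. We estimate $Pt$, where $P=(I_k\ \,0)$ selects the first $k$ coordinates. The other coordinates are nuisance parameters.

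An *estimator* is a sequence $\mathfrak m=\{M_n\}$ of POVMs with outcomes $\hat t\in\mathbb R^k$. Denote by $\wp_n(t|\mathfrak m)$ the distribution of $r_n(\hat t-Pt)$ in the state $\rho^n_t$. We compare distributions by
$$d(\mu,\nu)=\sup_f\Big|\int f\,d\mu-\int f\,d\nu\Big|.$$
Here $f$ ranges either over all Borel functions with $|f|\le1$ (total variation), or over those that are also 1-Lipschitz (weak convergence). Sections 2 and 3 hold for either choice.

**Condition 1 (Local asymptotic covariance).** An estimator $\mathfrak m$ is *locally asymptotically covariant* (LAC) at $t$ with limit $L$ if, for every $R$,
$$\lim_{n\to\infty}\ \sup_{|h|\le R}d\big(\wp_n(t+h/r_n|\mathfrak m),L\big)=0 .$$

The total variation version implies the condition of the same name in [1].

**Condition 2 (Pilot).** A *pilot* on $\Xi\subset\Theta$ is a sequence of POVMs $E_n$ with outcomes $\tilde t\in\mathbb R^m$ such that, for every $t\in\Xi$ and every $R$,
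$$\lim_{b\to\infty}\limsup_{n\to\infty}\sup_{|h|\le R}\operatorname{Prob}_{t+h/r_n}\{r_n|\tilde t-t|>b\}=0 .$$

**Definition 1.** A map $f$ from $\Xi$ to a metric space is *gauge continuous* if for every $\epsilon>0$ there is a function $\delta:\Xi\to(0,\infty)$, called a gauge, such that
$$|t-t'|<\min\{\delta(t),\delta(t')\}\quad\Longrightarrow\quad \operatorname{dist}(f(t),f(t'))\le\epsilon .$$

Lee, Tang and Zhao [18] introduced this property as a characterization of Baire class one on complete separable metric spaces. We need only the following facts, proved in Appendix A.

**Lemma 1.**

(a) Pointwise limits of continuous maps, and upper semicontinuous real functions, are gauge continuous.

(b) Let $f$ be gauge continuous. If $g(t_l)\to g(t)$ whenever $t_l\to t$ in $\Xi$ and $f(t_l)\to f(t)$, then $g$ is gauge continuous.

## 3. Global estimation via local estimation

We use two tools. The first is the gentle measurement inequality [17]: for a state $\rho$ and $0\le E\le I$,
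$$\|\rho-\sqrt E\rho\sqrt E\|_1\le2\sqrt{1-\operatorname{Tr}\rho E}.\tag{1}$$

The second is a random grid. For a positive integer $s$, partition $\mathbb R^m$ into the cubes $(u+sz+[0,s)^m)/r_n$, $z\in\mathbb Z^m$, with $u\in\mathbb Z^m$ uniform modulo $s$. An interval of length $b$ contains at most $b+1$ integers. Hence, for two points at distance at most $b/r_n$,
$$\operatorname{Prob}\{\text{the points lie in different cubes}\}\le m(b+1)/s.\tag{2}$$

### 3.1 The local-to-global principle

**Theorem 1.** Let $\Xi\subset\Theta$ be any set on which a pilot exists, and let $\{L_t\}_{t\in\Xi}$ be probability distributions on $\mathbb R^k$. There is one estimator that is LAC at every $t\in\Xi$ with limit $L_t$ if and only if both of the following hold:

(a) for each $t\in\Xi$, some estimator $\mathfrak m^t$, allowed to depend on $t$, is LAC at $t$ with limit $L_t$;

(b) the map $t\mapsto L_t$ is gauge continuous.

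When $k=m$, the global estimator is itself a pilot, so the existence of a pilot is also necessary. The estimators $\mathfrak m^t$ may be unrelated to one another and may converge arbitrarily slowly.

*Proof.* **Necessity part.** Condition (a) is immediate. Given $\epsilon$, choose $N(t)$ such that $d(\wp_n(t'|\mathfrak m),L_t)\le\epsilon/2$ whenever $n\ge N(t)$ and $|t'-t|\le1/r_n$. Put $\delta(t)=1/r_{N(t)}$.

Suppose $|t-t'|<\min\{\delta(t),\delta(t')\}$ and, by symmetry, $N(t)\ge N(t')$. For $n=N(t)$, the distribution $\wp_n(t'|\mathfrak m)$ is within $\epsilon/2$ of both $L_t$ and $L_{t'}$. This proves (b).

**Achievability part.**

*Step 1: the partition.* Let $\delta_j$ be a gauge of $t\mapsto L_t$ for $\epsilon=1/j$, chosen non-increasing in $j$. Put $\epsilon_n=r_n^{-1/2}$. Draw $u$ uniformly from $\{0,\dots,2^n-1\}^m$. The grids with this shift and $s=2^j$, $1\le j\le n$, are nested. Call $j$ the level.

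A cube $Q$ of level $j$ is *good* if there is a point $\tau\in\Xi$, called a tag, such that:

- every point of $Q$ is within $\epsilon_n$ of $\tau$;
- $\delta_j(\tau)>2\epsilon_n$;
- $d(\wp_n(t'|\mathfrak m^\tau),L_\tau)\le1/j$ for all $t'\in Q\cap\Theta$.

There are finitely many levels, so every good cube lies in a unique maximal good cube. The maximal good cubes are disjoint and countable in number. Choose a tag $\tau(Q)$ for each. None of these choices depends on the true parameter.

*Step 2: the measurement.* Apply the instrument with Kraus operators $\sqrt{E_n(Q)}$, one for each maximal good cube, and one more for the complement of their union. On outcome $Q$, measure the same system with $M_n^{\tau(Q)}$ and report the result. On the remaining outcome, report $0$. Averaging over $u$ defines an estimator $\mathfrak m$.

*Step 3: the limit.* Fix $t\in\Xi$, $R$ and $J$, and let the true value $t'$ satisfy $r_n|t'-t|\le R$. For all large $n$, uniformly in $t'$ and $u$, the level-$J$ cube containing $t'$ is good, with $t$ as a possible tag. Indeed, this cube lies within $(R+2^J\sqrt m)/r_n$ of $t$, so (a) applies.

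Consequently, $t'$ belongs to a maximal good cube $Q$ of some level $j\ge J$. For large $n$, its chosen tag $\tau$ satisfies
$$|\tau-t|\le\epsilon_n+R/r_n<2\epsilon_n<\min\{\delta_J(\tau),\delta_J(t)\}.$$
Therefore $d(L_\tau,L_t)\le1/J$, and so $d(\wp_n(t'|\mathfrak m^\tau),L_t)\le2/J$.

Let $p_u=1-\operatorname{Tr}\rho^n_{t'}E_n(Q)$. By (1), the error distribution given $u$ is within $2\sqrt{p_u}+p_u$ of $\wp_n(t'|\mathfrak m^\tau)$. Since $Q$ contains the level-$J$ cube of $t'$, (2) bounds the average of $p_u$ by
$$\bar p=\operatorname{Prob}_{t'}\{r_n|\tilde t-t'|>b\}+m(b+1)2^{-J}$$
for every $b$. By convexity of $d$ and Jensen's inequality,
$$d(\wp_n(t'|\mathfrak m),L_t)\le2/J+3\sqrt{\bar p}.$$
Take the supremum over $t'$, and let $n\to\infty$, then $J\to\infty$, then $b\to\infty$. ∎

### 3.2 Pilots from the fidelity

The next theorem provides a pilot without any tensor product structure.

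**Theorem 2.** Let $\Theta$ be bounded. Suppose that, for all $n,t,t'$,
$$f(r_n|t-t'|)\le F(\rho^n_t,\rho^n_{t'})\le g(r_n|t-t'|),\tag{3}$$
where $f(x)\to1$ as $x\to0$, and $g$ is non-increasing with $\int_{\mathbb R^m}g(|x|)\,dx<\infty$. Then a pilot exists on $\Theta$.

*Proof.* *Step 1.* We show that for every $\epsilon>0$ there are a number $b(\epsilon)$ and POVMs satisfying
$$\sup_{n,t}\operatorname{Prob}_t\{r_n|\tilde t-t|>b(\epsilon)\}\le\epsilon.\tag{4}$$

By the lower bound in (3), there is $\eta>0$ such that $\|\rho^n_t-\rho^n_{t'}\|_1\le\epsilon$ whenever $r_n|t-t'|\le\eta$. Let $x_1,\dots,x_N$ be a maximal $\eta$-separated subset of $r_n\Theta$, with corresponding states $\rho_i$.

Fix a prior $\pi$ on these points. Consider the row operator
$$T=(\sqrt{\pi_1\rho_1},\dots,\sqrt{\pi_N\rho_N}):\mathbb C^N\otimes\mathcal H_n\to\mathcal H_n,$$
and its polar decomposition $T=U\sqrt\Gamma$, where $\Gamma=T^\dagger T$. Let $\Pi_j$ project onto the $j$-th block. The operators $U\Pi_jU^\dagger$, completed arbitrarily off the range of $U$, form a POVM. The joint probability of input $i$ and outcome $j$ is $\|\Pi_j\sqrt\Gamma\Pi_i\|_2^2$.

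For $y\in\mathbb R^m$, put $D_y=\sum_je^{\mathrm iy\cdot x_j}\Pi_j$. The Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$, valid for positive trace-class operators [21], gives
$$\begin{aligned}
\mathbb E\,|e^{\mathrm iy\cdot(x_j-x_i)}-1|^2
&=\|D_y\sqrt\Gamma D_y^\dagger-\sqrt\Gamma\|_2^2\le\|D_y\Gamma D_y^\dagger-\Gamma\|_1\\
&\le\sum_{i,j}\sqrt{\pi_i\pi_j}\,F(\rho_i,\rho_j)\,|e^{\mathrm iy\cdot(x_j-x_i)}-1|\\
&\le\max_i\sum_jF(\rho_i,\rho_j)\min\{2,|y||x_j-x_i|\}.
\end{aligned}$$
The last expression tends to zero as $y\to0$, uniformly in $n$ and $\pi$. Indeed, separation and the integrability of $g$ make the sum over distant points uniformly small, and the number of remaining points is bounded.

Average over $y\sim N[0,b^{-2}I]$. The left side becomes $2\,\mathbb E(1-e^{-|x_j-x_i|^2/2b^2})$. Thus some $b$, independent of $n$ and $\pi$, gives $\operatorname{Prob}\{|x_j-x_i|>b\}\le\epsilon/4$.

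The vectors of conditional error probabilities of all POVMs form a convex subset of $\mathbb R^N$. By the minimax theorem, one POVM has error probability at most $\epsilon/2$ for every $i$. This proves (4) with $b(\epsilon)=b+\eta$.

*Step 2.* For $l=n,n-1,\dots,1$, take the POVM in (4) with $\epsilon_l=4^{-l}$. Coarse-grain it by a random grid with $s_l=\lceil m(b(\epsilon_l)+1)/\epsilon_l\rceil$. Apply the resulting square-root instruments in this order.

On the undisturbed state, the $l$-th instrument misses the cube containing $t$ with probability at most $2\epsilon_l$. By (1), the triangle inequality and Jensen's inequality, all the outcomes with index at least $l$ are correct except with probability
$$\sum_{l'\ge l}2\sqrt{2\epsilon_{l'}}\le6\cdot2^{-l}.$$
Intersect the observed cubes in order, and output a point of the last non-empty intersection. For $n\ge l$, the error exceeds $\sqrt m\,s_l/r_n$ with probability at most $6\cdot2^{-l}$. ∎

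## 4. The Holevo bound in arbitrary dimension

In Sections 4–6, $\rho^n_t=\rho_t^{\otimes n}$, $r_n=\sqrt n$, and $t\mapsto\rho_t$ is continuous in trace norm. The weight $W_t$ is a positive definite $k\times k$ matrix depending continuously on $t$.

### 4.1 Regular points

Define the *fidelity information*
$$\bar J(t)=\limsup_{h\to0}\frac{8\,[1-F(\rho_t,\rho_{t+h})]}{|h|^2}.$$
The one-parameter analogue with a lower limit is used in [1]. If $\bar J$ is finite everywhere, continuity of the model is automatic.

**Definition 2.** A point $t$ is *regular* if there are HS operators $a_h$ from some Hilbert space into $\mathcal H$, differentiable at $h=0$ in HS norm, such that
$$\|\rho_{t+h}-a_ha_h^\dagger\|_1=O(|h|^2).\tag{5}$$
It is *strongly regular* if $h\mapsto\sqrt{\rho_{t+h}}$ is differentiable at $0$ in HS norm, in which case we take $a_h=\sqrt{\rho_{t+h}}$.

Since $\|a_h\|_2=1+O(|h|^2)$, we may normalize $a_h$. Write $\dot a_j$ for its partial derivatives at $0$. At a regular point the model is differentiable in trace norm, and for bounded self-adjoint $X$,
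$$\operatorname{Tr}X\partial_j\rho_t=2\operatorname{Re}\langle Xa_0,\dot a_j\rangle.\tag{6}$$
We call a regular point *nonsingular* if $\partial_1\rho_t,\dots,\partial_m\rho_t$ are linearly independent.

**Lemma 2.** If $\bar J$ is finite everywhere, almost every point is strongly regular.

This is Stepanov's theorem applied to $\sqrt{\rho_t}$; see Appendix B.

### 4.2 The bound and its optimal covariance

Let $t$ be regular. For a tuple $X=(X_1,\dots,X_k)$ of bounded self-adjoint operators, put
$$Z_t(X)_{ij}=\operatorname{Tr}\rho_tX_iX_j-\operatorname{Tr}\rho_tX_i\operatorname{Tr}\rho_tX_j,\qquad D_t(X)_{ij}=\operatorname{Tr}X_i\partial_j\rho_t .$$
The Holevo bound with nuisance parameters is
$$C_{\rm H}(t)=\inf\{\operatorname{tr}W_tV:\ V\text{ real symmetric},\ V\ge Z_t(X),\ D_t(X)=P\},$$
with $\inf\emptyset=\infty$.

Let $\mathcal K_t$ be the closure of the set of pairs $(V,D_t(X))$ with $V$ real symmetric and $V\ge Z_t(X)$. Let $\mathcal V_t=\{V:(V,P)\in\mathcal K_t\}$. For $c\in\mathbb C^k$, the quantity $c^\dagger Z_t(X)c$ is the square of a seminorm of $X$, so $\mathcal K_t$ is convex. It is also invariant under $(V,D)\mapsto(AVA^T,AD)$ for real $k\times k$ matrices $A$.

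**Lemma 3.** Let $t$ be regular.

(a) For $V\in\mathcal V_t$ and $\epsilon>0$, some $X$ satisfies $D_t(X)=P$ and $Z_t(X)\le V+\epsilon I$. Hence $C_{\rm H}(t)=\inf_{V\in\mathcal V_t}\operatorname{tr}W_tV$.

(b) If $t$ is nonsingular, this infimum has a unique minimizer $V_t$, and $V_t>0$. For every $V\in\mathcal V_t$,
$$\operatorname{tr}W_t(V-V_t)(V+V_t)^{-1}(V-V_t)\le\operatorname{tr}W_tV-C_{\rm H}(t).\tag{7}$$

*Proof.* (a) Take tuples $X^l$ with $Z_t(X^l)\le V^l\to V$ and $D_t(X^l)\to P$. The range of the linear map $D_t$ is finite-dimensional, so it contains $P$, and $D_t$ has a bounded right inverse on it. We can therefore make $D_t(X^l)=P$ by corrections whose operator norms tend to zero. These change $Z_t(X^l)$ by $o(1)$.

(b) Nonsingularity makes $D_t$ surjective, so $\mathcal V_t$ is non-empty. It is closed and consists of positive semidefinite matrices, so a minimizer $V_t$ exists. By (6) and the Cauchy–Schwarz inequality, every element of $\mathcal V_t$ is invertible.

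Invariance gives $(V^{-1},V^{-1}P)\in\mathcal K_t$, and likewise for $V_t$. Taking the midpoint and using invariance again shows that $H=2(V^{-1}+V_t^{-1})^{-1}$ belongs to $\mathcal V_t$. Now (7) follows from $\operatorname{tr}W_tH\ge C_{\rm H}(t)$ and the identity
$$V+V_t-2H=(V-V_t)(V+V_t)^{-1}(V-V_t).$$
Uniqueness follows from (7). ∎

The next lemma allows the base state to vary. Its proof is in Appendix C.

**Lemma 4.** Let $t$ be strongly regular. Let $a^l\to\sqrt{\rho_t}$ and $b^l_j\to\dot a_j$ in HS norm. Suppose that bounded self-adjoint tuples $X^l$ and real symmetric matrices $V^l$ satisfy
$$\big(\langle X^l_ia^l,X^l_ja^l\rangle\big)_{ij}\le V^l\to V,\qquad 2\operatorname{Re}\langle X^l_ia^l,b^l_j\rangle\to D_{ij}.$$
Then $(V,D)\in\mathcal K_t$.

The optimal covariance need not be continuous, but it has the property that Theorem 1 requires.

**Lemma 5.** Let $\Xi$ be a set of nonsingular regular points, and assume one of the following:

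(A) every point of $\Xi$ is strongly regular;

(B) the derivatives $\partial_j\rho_t$ are continuous on $\Xi$ in trace norm.

Then $t\mapsto V_t$ is gauge continuous on $\Xi$.

*Proof.* First suppose that $t_l\to t$ in $\Xi$ and $\partial_j\rho_{t_l}\to\partial_j\rho_t$ in trace norm. Choose $X$ as in Lemma 3(a) for $V_t$. Choose also bounded self-adjoint $Y_1,\dots,Y_m$ with $\operatorname{Tr}Y_i\partial_j\rho_t=\delta_{ij}$. Adding combinations of the $Y_i$ with coefficients tending to zero, we can make $D_{t_l}(X)=P$. Thus $V_t+2\epsilon I\in\mathcal V_{t_l}$ for large $l$, and
$$\limsup_lC_{\rm H}(t_l)\le C_{\rm H}(t).\tag{8}$$
In particular, the matrices $V_{t_l}$ are bounded. If moreover $C_{\rm H}(t_l)\to C_{\rm H}(t)$, applying (7) at $t_l$ to $V_t+2\epsilon I$ and letting $\epsilon\to0$ gives $V_{t_l}\to V_t$.

Under (B), $C_{\rm H}$ is upper semicontinuous on $\Xi$ by (8). Apply Lemma 1 with $f=C_{\rm H}$.

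Under (A), let $f(t)=(\partial_j\sqrt{\rho_t})_j$. This map is a pointwise limit of continuous difference quotients, with steps $\min\{1,\operatorname{dist}(t,\partial\Theta)\}/N$, $N\ge2$. If $t_l\to t$ and $f(t_l)\to f(t)$, then the derivatives of $\rho$ converge in trace norm and (8) holds. Lemma 4, applied to tuples approximating $(V_{t_l},P)$, puts every limit point of $V_{t_l}$ in $\mathcal V_t$. By (8) and uniqueness, this limit point is $V_t$. Lemma 1 completes the proof. ∎

### 4.3 Local attainability

**Lemma 6.** At a nonsingular regular point $t$, some estimator is LAC in total variation with limit $N[0,V_t]$.

*Proof.* Fix $\eta>0$ and put $V=V_t+\eta I$. Choose $X$ with $D_t(X)=P$, $\operatorname{Tr}\rho_tX_i=0$, and $Z=Z_t(X)\le V$. Write $Z=A+\mathrm iB$ with $A,B$ real. The kernel
$$\kappa(s,s')=\exp\!\big[-\tfrac12(s-s')^T(V-A)(s-s')-\mathrm is^TBs'\big]$$
is positive semidefinite, because it equals $\exp[s^T(V-Z)s']$ times a factor $w(s)w(s')$ with $w>0$.

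Let $\hat X$ be the sum of the $n$ single-copy tuples $X$, divided by $\sqrt n$. Let $\psi(s)\propto e^{-\eta|s|^2}$ be positive with unit $L^2$ norm. Define
$$\Omega_n(y)=\int_{\mathbb R^k}\psi(s)\psi(s+y)\,\kappa(s,s+y)\,e^{-\mathrm is\cdot\hat X}e^{\mathrm i(s+y)\cdot\hat X}\,ds .$$
This function is continuous, and $\Omega_n(0)=I$. It is positive definite: after shifting $s$, the sum $\sum_{p,q}\langle v_p,\Omega_n(y_q-y_p)v_q\rangle$ equals
$$\int\sum_{p,q}\psi(s+y_p)\psi(s+y_q)\,\kappa(s+y_p,s+y_q)\,\big\langle e^{\mathrm i(s+y_p)\cdot\hat X}v_p,\,e^{\mathrm i(s+y_q)\cdot\hat X}v_q\big\rangle\,ds,$$
which is non-negative by the Schur product theorem. By Bochner's theorem, $\Omega_n(y)=\int e^{\mathrm iy\cdot x}M_n(dx)$ for a POVM $M_n$.

Let $h_n\to h$. Expanding the single-copy expectation to order $1/n$ gives
$$\Big(\operatorname{Tr}\rho_{t+h_n/\sqrt n}\,e^{-\mathrm is\cdot X/\sqrt n}e^{\mathrm i(s+y)\cdot X/\sqrt n}\Big)^n\to\exp\!\big[\mathrm iy\cdot Ph-\tfrac12y^TAy+\mathrm is^TBy\big].$$
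The last phase cancels the phase of $\kappa(s,s+y)$. Also, $\int\psi(s)\psi(s+y)\,ds=e^{-\eta|y|^2/2}$. By dominated convergence, $x-Ph_n$ converges in distribution to $N[0,V+\eta I]$.

Add independent $N[0,\eta I]$ noise to $x$, and output $Pt+x/\sqrt n$. The error densities now converge pointwise, hence in total variation. This estimator is LAC with limit $N[0,V_t+3\eta I]$. Since $V_t>0$, a diagonal sequence with $\eta\to0$ sufficiently slowly proves the lemma. ∎

## 5. The precision limit for identical copies

### 5.1 Lower bounds

For any estimator, define the asymptotic risk
$$\mathcal R(t)=\sup_{K}\limsup_{n\to\infty}\mathbb E_t\min\{K,\ n|\hat t-Pt|^2_{W_t}\}.$$
If a limiting distribution exists, $\mathcal R(t)$ is its weighted MSE. In general, $\mathcal R(t)\le\limsup_nn\,\mathbb E_t|\hat t-Pt|^2_{W_t}$.

**Theorem 3.**

(i) Let $t$ be regular. Suppose $\wp_n(t+h/\sqrt n|\mathfrak m)$ converges weakly to the same distribution $L$ for every fixed $h$. Then $\mathcal R(t)\ge C_{\rm H}(t)$.

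(ii) If $\bar J$ is finite everywhere, every estimator satisfies $\mathcal R(t)\ge C_{\rm H}(t)$ for almost every $t$.

The proof extracts single-copy observables from a collective measurement. Let $a$ be an HS operator of unit norm and $Y$ a bounded operator on $\mathcal H^{\otimes n}$. Centre $Y$ in the state $(aa^\dagger)^{\otimes n}$, and let $Y^{(l)}$ be its partial expectation over all copies except the $l$-th. The *projection of $Y$ at $a$* is the single-copy operator $X=n^{-1/2}\sum_lY^{(l)}$. It is centred in the state $aa^\dagger$.

**Lemma 7.** Let $M$ be a POVM on $\mathcal H^{\otimes n}$, and let $\phi$ be a bounded measurable $\mathbb R^k$-valued function of its outcome. Let $X_i$ be the projection at $a$ of $\int\phi_i\,dM$. Write $\mathbb E_a$ for expectation in the state $(aa^\dagger)^{\otimes n}$. Then
$$\big(\langle X_ia,X_ja\rangle\big)_{ij}\le\mathbb E_a\,\phi\phi^T.\tag{9}$$
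If $\|b\|_2=1$ and $n\|b-a\|_2^2\le1/4$, then, with an absolute constant $C$,
$$\big|\mathbb E_b\phi_i-\mathbb E_a\phi_i-2\sqrt n\operatorname{Re}\langle X_ia,b-a\rangle\big|\le C\|\phi_i\|_\infty\,n\|b-a\|_2^2.\tag{10}$$

The proof is in Appendix D.

*Proof of Theorem 3.* Choose a smooth compactly supported function $0\le\chi\le1$ that equals one on the unit ball. Put $\phi_\beta(x)=x\chi(x/\beta)$. Its Jacobian $\phi_\beta'$ is bounded uniformly in $\beta$ and equals $I$ for $|x|\le\beta$. Write $x=\sqrt n(\hat t-Pt)$.

**Part (i).** We may assume that $L$ has a finite second-moment matrix $\Sigma$. Apply Lemma 7 to $\phi_\beta(x)$ at $a_0$, obtaining tuples $X^n$, and put $D^n=D_t(X^n)$. By (9) and (6), the $D^n$ are bounded and
$$\big(\mathbb E_t\,\phi_\beta\phi_\beta^T,\ D^n\big)\in\mathcal K_t.$$

By (5), replacing $\rho_{t+h/\sqrt n}$ by $a_{h/\sqrt n}a_{h/\sqrt n}^\dagger$ changes the $n$-copy state by $O(|h|^2)$ in trace norm. Hence (10) gives, for small $h$,
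$$\limsup_n\Big|\int[\phi_\beta(x+Ph)-\phi_\beta(x)]\,L(dx)-D^nh\Big|=O(|h|^2).$$
This identifies every limit point of $D^n$, so
$$D^n\to\Big(\int\phi_\beta'\,dL\Big)P.\tag{11}$$
Letting $n\to\infty$ and then $\beta\to\infty$ yields $(\Sigma,P)\in\mathcal K_t$. Lemma 3(a) gives $\operatorname{tr}W_t\Sigma\ge C_{\rm H}(t)$.

**Part (ii).** *Step 1.* Let $G_n^K(t)$ be the truncated expectation in the definition of $\mathcal R$, and let $G^K=\limsup_nG_n^K$. The functions $(G^K_n-G^K)_+$ tend to zero boundedly, and translations are continuous in $L^1_{\rm loc}$. Therefore
$$\big(G^K_n(t+h/\sqrt n)-G^K(t)\big)_+\to0\quad\text{in }L^1_{\rm loc}(\Theta\times\mathbb R^m).$$
Pass to a subsequence that converges almost everywhere for all integers $K$. By Fubini's theorem and Lemma 2, almost every $t$ is strongly regular and satisfies
$$\limsup_nG^K_n(t+h/\sqrt n)\le\mathcal R(t)\quad\text{for all }K\text{ and almost all }h.\tag{12}$$
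Fix such a point with $\mathcal R(t)<\infty$.

*Step 2.* Let $\nu_{n,h}$ be the distribution of $x$ at $t+h/\sqrt n$. For unit HS operators,
$$\|(aa^\dagger)^{\otimes n}-(bb^\dagger)^{\otimes n}\|_1\le2\sqrt n\|a-b\|_2.$$
Thus the total variation distance between $\nu_{n,h}$ and $\nu_{n,h'}$ is at most $C|h-h'|+o(1)$.

By (12), the sequence $\nu_{n,h}$ is tight for a countable dense set of $h$. Along a further subsequence, it therefore converges weakly for every $h$. The limit $\nu_h$ is Lipschitz in $h$ in total variation. By (12) and continuity of the truncated risks,
$$\int|x-Ph|^2_{W_t}\,\nu_h(dx)\le\mathcal R(t)\quad\text{for every }h.\tag{13}$$

*Step 3.* Fix $\beta$, and define
$$G(h)=\int\phi_\beta(x-Ph)\,d\nu_h,\quad V(h)=\int(\phi_\beta\phi_\beta^T)(x-Ph)\,d\nu_h,\quad A(h)=\int\phi_\beta'(x-Ph)\,d\nu_h.$$
Apply Lemma 7 to $\phi_\beta(x-Ph)$ at $a^n=\sqrt{\rho_{t+h/\sqrt n}}$. Let $D(h)$ be a limit point of the bounded matrices $2\operatorname{Re}\langle X^n_ia^n,\dot a_j\rangle$. Lemma 4 gives $(V(h),D(h))\in\mathcal K_t$, while (10) gives
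$$\int\phi_\beta(x-Ph)\,d(\nu_{h'}-\nu_h)=D(h)(h'-h)+O(|h'-h|^2).$$
It follows that the bounded Lipschitz function $G$ has derivative $G'(h)=D(h)-A(h)P$.

Average over $h\in[-\ell,\ell]^m$. The average of $G'$ is $O(1/\ell)$ for fixed $\beta$. By (13), $A(h)=I+O(\beta^{-2})$ and $\operatorname{tr}W_tV(h)\le\mathcal R(t)$, uniformly in $h$. The average of $(V(h),D(h))$ lies in the closed convex set $\mathcal K_t$. Letting $\ell\to\infty$ and then $\beta\to\infty$ along subsequences, we obtain $(V,P)\in\mathcal K_t$ with $\operatorname{tr}W_tV\le\mathcal R(t)$. ∎

### 5.2 Global attainability

**Theorem 4.** Let $t\mapsto\rho_t$ be continuous and injective. Let $\Xi$ be a set of nonsingular regular points satisfying (A) or (B) of Lemma 5. Then one estimator is LAC in total variation at every $t\in\Xi$, with limit $N[0,V_t]$. In particular, $\mathcal R(t)=C_{\rm H}(t)$ on $\Xi$.

*Proof.* Lemma 6 gives condition (a) of Theorem 1. Lemmas 5 and 1(b) give condition (b), since $N[0,V]$ depends continuously on $V>0$ in total variation. It remains to construct a pilot.

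Choose self-adjoint contractions $O_1,O_2,\dots$ that separate trace-class operators, and put
$$\Phi(t)=(2^{-i}\operatorname{Tr}\rho_tO_i)_{i\ge1}\in\ell^2.$$
On each copy, choose $i$ with probability $2^{-i}$, measure $\{(I\pm O_i)/2\}$, and record the signed basis vector $\pm e_i$. The record is a unit vector with mean $\Phi(t)$. Its average $\hat\Phi_N$ over $N$ copies satisfies $\mathbb E\|\hat\Phi_N-\Phi(t)\|^2\le1/N$. The bounded differences inequality [24] then gives
$$\operatorname{Prob}_t\{\sqrt N\|\hat\Phi_N-\Phi(t)\|>1+z\}\le e^{-z^2/2},\qquad z\ge0.\tag{14}$$

The map $\Phi$ is continuous and injective, and has an injective derivative at each $t\in\Xi$. On any compact subset of $\Theta$ containing $t$, there is consequently $c>0$ such that
$$\|\Phi(t')-\Phi(t)\|\ge c|t'-t|.\tag{15}$$

Write $\Theta$ as an increasing union of compact sets $\Theta_l$. Select the least $l$ with $\operatorname{dist}(\hat\Phi_n,\Phi(\Theta_l))\le n^{-1/4}$, and let $\tilde t$ minimize $\|\Phi(\cdot)-\hat\Phi_n\|$ on $\Theta_l$. If there is no such $l$, output any fixed point. The data take countably many values, so this rule is measurable.

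Under $t+h/\sqrt n$ with bounded $h$, the variable $\sqrt n\|\hat\Phi_n-\Phi(t)\|$ is uniformly tight. Hence, with probability tending to one, the selected $l$ is the least index with $t\in\Theta_l$. On this event, (15) gives $c|\tilde t-t|\le2\|\hat\Phi_n-\Phi(t)\|$. Thus $\tilde t$ is a pilot. ∎

**Corollary 1.** Let the model be injective, with $\bar J$ finite everywhere, and let $k=m$. Every estimator has $\mathcal R\ge C_{\rm H}$ almost everywhere, and one estimator has $\mathcal R=C_{\rm H}$ almost everywhere. For $k<m$, the same statements hold almost everywhere on the set of nonsingular regular points.

*Proof.* Apply Theorem 4 to the nonsingular strongly regular points, and use Lemma 2 and Theorem 3(ii). If $k=m$ and a regular point is singular, $D_t(X)=I$ is impossible. There $C_{\rm H}=\infty$, and Theorem 3(ii) already gives equality almost everywhere. ∎

## 6. Extension to the mean square error

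A limiting distribution does not control rare large errors. We now remove them, without assuming a rate of convergence.

**Theorem 5.** In Theorem 4, suppose also that $\Theta$ is bounded and that the model has a continuous injective extension to its closure. Then the estimator can be chosen so that, in addition, for every $t\in\Xi$,
$$n\,\mathbb E_t(\hat t-Pt)(\hat t-Pt)^T\to V_t,\qquad\mathbb E_t\hat t\to Pt,\qquad\frac{\partial}{\partial t}\mathbb E_t\hat t\to P .$$

The last two limits are asymptotic unbiasedness in the sense of [1].

*Proof.* *Step 1: the estimator.* Let $T_N$ denote the estimator of Theorem 4 on $N$ copies. For $j=\lfloor\frac12\log_2n\rfloor,\dots,1$, in this order, enlarge the preliminary sample to $N_j=\lceil2^{-j}n\rceil$ copies, and define
$$B_j=\big\{t'\in\Theta:\ \|\Phi(t')-\hat\Phi_{N_j}\|\le\operatorname{dist}(\hat\Phi_{N_j},\Phi(\Theta))+j/\sqrt{N_j}\big\}.$$
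Let $C_j$ be the closed convex hull of the $j/\sqrt n$-neighbourhood of $PB_j$. The candidate estimator at stage $j$ applies $T_{n-N_j}$ to the unused copies and projects the result onto $C_j$.

Before measuring those copies, check from the model whether the candidate's rescaled error $e$ satisfies
$$\mathbb E_{t'}|e|^4\le4(\mathbb E_{t'}|e|^2)^2+1\quad\text{for all }t'\in B_j,\tag{16}$$
with $C_j$ held fixed. Stop and use the candidate at the first stage $\hat\jmath$ where (16) holds, or at $j=1$. The resulting estimator is bounded.

Fix $t\in\Xi$ and a true value $t_n=t+O(n^{-1/2})$. Put $\Delta_j=\sqrt{N_j}\|\hat\Phi_{N_j}-\Phi(t_n)\|$. If $\Delta_j\le j$, then $t_n\in B_j$. The additional hypothesis makes (15) valid on all of $\Theta$. Hence, at stage $j$,
$$\sup_{t'\in B_j}\sqrt n|t'-t|+\sup_{z\in C_j}\sqrt n|z-Pt_n|\le C2^{j/2}(\Delta_j+j).\tag{17}$$

*Step 2: the limiting distribution.* For a parameter in $B_j$, projection does not increase the error, and it leaves rescaled errors of size at most $j$ unchanged.

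Fix $J$ and $K$. On $\{\Delta_J\le K\}$, (17) confines $B_J$ to a bounded local neighbourhood and bounds the projected error. The unprojected error converges, uniformly on this neighbourhood, to $\zeta\sim N[0,V_t/(1-2^{-J})]$. Thus, uniformly on $B_J$,
$$\mathbb E|e|^4\le3(\mathbb E|\zeta|^2)^2+o(1),\qquad\mathbb E|e|^2\ge\mathbb E\big[|\zeta|^2;|\zeta|<J\big]-o(1).$$
For sufficiently large $J$, independently of $K$, condition (16) therefore holds at stage $J$ for all large $n$. Since $K$ is arbitrary, (14) shows that $\hat\jmath\to\infty$ in probability.

By (14), the probability that $\Delta_j>j$ for some $j\ge J$ tends to zero with $J$. The fraction of copies spent in the first stage and the probability of an active projection both tend to zero. Conditioning on the preliminary data shows that the new estimator is LAC in total variation with limit $N[0,V_t]$.

*Step 3: moments.* Condition on preliminary data with $\hat\jmath\ge2$ and $\Delta_{\hat\jmath}\le\hat\jmath$. Then (16) holds at $t_n$. If the conditional second moment $v$ is at least one, the Paley–Zygmund inequality gives $\operatorname{Prob}\{|e|^2>v/2\}\ge1/20$. The unprojected errors are uniformly tight and dominate $|e|$. Therefore $v$ is bounded, and (16) bounds the conditional fourth moment.

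By (17), all other preliminary data contribute at most
$$C\,\mathbb E(\Delta_1+1)^4+C\sum_j4^j\,\mathbb E\big[(\Delta_j+j)^4;\Delta_j>j\big]$$
to $\mathbb E|e|^4$. This is bounded by (14). Hence $|e|^2$ is uniformly integrable, which proves the first two limits.

For the third, the product rule shows that $\partial_t\mathbb E_t\hat t=D_t(X^n)$, where $X^n$ is the projection at $a_0$ associated with the function $x=\sqrt n(\hat t-Pt)$. Split $x=\phi_\beta(x)+(x-\phi_\beta(x))$. The contribution of the first term converges by (11). By (6) and (9), the contribution of the second is at most $C(\mathbb E_t[|x|^2;|x|>\beta])^{1/2}$. Let $n\to\infty$ and then $\beta\to\infty$. ∎

## 7. Applications

### 7.1 Degenerate spectra and changes of rank

Every point of a finite-dimensional $C^2$ model is regular. Indeed, positivity forces the block of $\partial_j\rho_t$ on $\ker\rho_t$ to vanish. Symmetric logarithmic derivatives $L_j$ therefore exist, and $a_h=(I+h\cdot L/2)\sqrt{\rho_t}$ satisfies (5). For an injective model with independent derivatives, Theorem 4 applies on all of $\Theta$ under condition (B).

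Consider, for example,
$$\rho_t=\operatorname{diag}\Big(\tfrac{(1-t^2)(1+t)}2,\ \tfrac{(1-t^2)(1-t)}2,\ t^2\Big),\qquad|t|<1 .$$
The Fisher information is $1+4/(1-t^2)$ for $t\ne0$ and equals $1$ at $t=0$, a discontinuity of the kind studied in [25]. Thus $V_0=1$, whereas $V_t\to1/5$ as $t\to0$.

Every $\wp_n(t|\mathfrak m)$ is weakly continuous in $t$, so no estimator converges to $N[0,V_t]$ uniformly near zero. Nevertheless, one LAC estimator attains this limit at every point. At zero, the fidelity bound of [1] is $1/5$, while Theorems 3(i) and 4 show that the exact value for LAC estimators is $1$.

### 7.2 Phase and loss with a general optical probe

Let $|\psi\rangle$ be a single-mode state with a finite second moment of the photon number and a nonzero mean field $\alpha$. Send it through a beam splitter of angle $\gamma\in(0,\pi/2)$, with vacuum in the other port, and apply a phase $\varphi\in(0,2\pi)$.

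On each sector of fixed total photon number, both generators are bounded by that number. The two-mode output vector is therefore $C^1$ in norm. It follows that every point of the reduced model is regular and that (B) holds. The output mean field $\alpha e^{\mathrm i\varphi}\cos\gamma$ determines both parameters and has a nonsingular Jacobian.

By Theorem 4, one estimator attains the Holevo bound for joint phase and loss estimation throughout the model. The probe may be non-Gaussian and have unbounded photon number.

### 7.3 A single copy of a correlated system

Let $\rho^n_t$ describe one system of size $n$, with $\Theta$ bounded and (3) satisfied. Suppose that, at each $t$, channels convert $\rho^n_{t+h/r_n}$ into a Gaussian shift model, with trace-norm error tending to zero uniformly for bounded $h$. Suppose that the optimal Gaussian measurement for that model [1,2] has error distribution $N[0,V_t]$, with $V_t>0$ continuous in $t$.

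Composing the channels with this measurement gives condition (a) of Theorem 1. By Theorems 1 and 2, one estimator attains $N[0,V_t]$ at every point from a single copy. The Gaussian approximation needs neither a rate nor uniformity in $t$.

## 8. Conclusion

Given a pilot, gauge continuity is the only further condition needed to combine locally attainable limiting distributions into one estimator. For identical copies, this makes the Holevo bound the exact precision limit for the parameter vector at almost every point of an injective model with finite fidelity information.

| Topic | Reference [1] | This work |
|---|---|---|
| States, for global attainability | Finite dimension, full rank, non-degenerate | Separable Hilbert space, any rank and spectrum |
| Parametrization, for global attainability | $C^2$ | Differentiable $\sqrt{\rho_t}$ (every nonsingular point); finite $\bar J$ (almost everywhere) |
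| Estimators in the lower bound | LAC | LAC at regular points; all estimators almost everywhere when $\bar J$ is finite |
| Passage from local to global | Identical copies, uniform approximation with a rate | Any sequence with a pilot; necessary and sufficient condition |

The results concern finitely many parameters. They give neither convergence rates nor efficient implementations, and they do not establish attainability at singular points with nuisance parameters. Infinite-dimensional nuisance parameters would require a replacement for the random grid.

## Appendix A. Proof of Lemma 1

(a) Let continuous maps $f_N$ converge pointwise to $f$. Choose $N(t)$ so that $f_N(t)$ is within $\epsilon/3$ of $f(t)$ for all $N\ge N(t)$. Choose $\delta(t)$ so that $f_{N(t)}$ stays within $\epsilon/3$ of $f_{N(t)}(t)$ on the ball of radius $\delta(t)$. If $|t-t'|<\min\{\delta(t),\delta(t')\}$ and $N(t)\ge N(t')$, comparison through $f_{N(t)}$ gives $\operatorname{dist}(f(t),f(t'))\le\epsilon$.

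For an upper semicontinuous $f$, choose $\delta(t)$ so that $f<f(t)+\epsilon$ on the corresponding ball, and use this at both points.

(b) For each $t$, choose an integer $p(t)$ such that $|t'-t|\le1/p(t)$ and $\operatorname{dist}(f(t'),f(t))\le1/p(t)$ imply $\operatorname{dist}(g(t'),g(t))\le\epsilon$. Let $\delta_p\le1/p$ be gauges of $f$ for $1/p$, non-increasing in $p$. Put $\delta(t)=\delta_{p(t)}(t)$.

If $p(t)\le p(t')$ and $|t-t'|<\min\{\delta(t),\delta(t')\}$, the gauge $\delta_{p(t)}$ applies at both points. The choice of $p(t)$ then gives the claim. ∎

## Appendix B. Proof of Lemma 2

Hölder's inequality gives $F(\rho,\sigma)^2\le\|\rho^{1/4}\sigma^{1/4}\|_2^2=\operatorname{Tr}\sqrt\rho\sqrt\sigma$. Hence
$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le4[1-F(\rho,\sigma)].$$
Put $a(t)=\sqrt{\rho_t}$. The set $\Theta$ is covered by the relatively closed sets
$$E_l=\{t:\ \|a(t')-a(t)\|_2\le l|t'-t|\text{ for all }t'\in\Theta\text{ with }|t'-t|<1/l\}.$$
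Split each $E_l$ into countably many Borel pieces of diameter less than $1/l$. On such a piece $E$, the map $a$ is Lipschitz. By Kirszbraun's theorem it has a Lipschitz extension $\tilde a$ to $\mathbb R^m$. A Lipschitz map from $\mathbb R^m$ to a Hilbert space is differentiable almost everywhere [23].

Let $t\in E$ be a density point of $E$ at which $\tilde a$ is differentiable. As $t'\to t$, there are $t''\in E$ with $|t''-t'|=o(|t'-t|)$. Comparing both maps with their common value at $t''$ gives $\|a(t')-\tilde a(t')\|_2=o(|t'-t|)$. Thus $a$ is differentiable at $t$. ∎

## Appendix C. Proof of Lemma 4

Along a subsequence, $X^l_ia^l$ converges weakly in HS space to some $\xi_i$. Weak lower semicontinuity of the norm shows that the Gram matrix of the $\xi_i$ is at most $V$. Also, $D_{ij}=2\operatorname{Re}\langle\xi_i,\dot a_j\rangle$.

The operators $(a^l)^\dagger X^l_ia^l$ are self-adjoint, so their weak limit $\sqrt{\rho_t}\,\xi_i$ is self-adjoint. Drop the index $i$, and work in an eigenbasis of $\rho_t$ with eigenvalues $p_\alpha$. Then
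$$\sqrt{p_\alpha}\,\xi_{\alpha\beta}=\sqrt{p_\beta}\;\overline{\xi_{\beta\alpha}}.\tag{18}$$

Let $\Pi$ be the support projection of $\rho_t$. By (18), $\xi(I-\Pi)=(I-\Pi)\xi(I-\Pi)$. Positivity of $\sqrt{\rho_{t\pm h}}$ gives $(I-\Pi)\dot a_j(I-\Pi)=0$. Replacing each $\xi_i$ by $\xi_i\Pi$ therefore preserves $D$. Being an orthogonal projection in HS space, this replacement can only decrease the Gram matrix.

Define $x_{\alpha\beta}=\xi_{\alpha\beta}/\sqrt{p_\beta}$ if $p_\beta>0$, and $x_{\alpha\beta}=\overline{x_{\beta\alpha}}$ if $p_\beta=0<p_\alpha$. Set the other entries to zero. By (18), this array is Hermitian. Its finite principal truncations are bounded self-adjoint operators $X^{(N)}$ with $X^{(N)}\sqrt{\rho_t}\to\xi\Pi$ in HS norm. The resulting tuples satisfy $Z_t(X^{(N)})\le V+o(1)I$ and $D_t(X^{(N)})\to D$. ∎

## Appendix D. Proof of Lemma 7

Put $\Psi=a^{\otimes n}$. For $c\perp a$, let $c_{[l]}$ be the tensor with $c$ in position $l$ and $a$ elsewhere. Let $Y$ be any bounded operator, with centred version $Y_0$ and projection $X$.

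The orthogonal projection of $Y_0\Psi$ onto the closed span of the vectors $c_{[l]}$ is $\sum_l(Y^{(l)}a)_{[l]}$. Therefore
$$\|Xa\|_2^2\le\sum_l\|Y^{(l)}a\|_2^2\le\|Y\Psi\|_2^2,\qquad\sum_l\langle Y_0\Psi,c_{[l]}\rangle=\sqrt n\langle Xa,c\rangle.\tag{19}$$
For $z\in\mathbb C^k$ and $Y=\int z\cdot\phi\,dM$, we have $Y^\dagger Y\le\int|z\cdot\phi|^2dM$. This proves (9).

For (10), take $Y=\int\phi_i\,dM$, and normalize $\|\phi_i\|_\infty=1$. Write $b=\alpha a+c$ with $c\perp a$. Put $\omega=\bar\alpha/|\alpha|$ and $s=n\|c\|_2^2\le n\|b-a\|_2^2$. The vector $\Psi'=(\omega b)^{\otimes n}$ represents the state $(bb^\dagger)^{\otimes n}$, and
$$\Psi'=|\alpha|^n\Psi+|\alpha|^{n-1}\omega\sum_lc_{[l]}+\Psi_2 .$$
Here $\Psi_2$ collects the terms with at least two factors $c$, so $\|\Psi_2\|_2^2\le\binom n2\|c\|_2^4\le s^2$. Also, $1-|\alpha|^n\le s$. Hence
$$\Big\|\Psi'-\Psi-\omega\sum_lc_{[l]}\Big\|_2\le3s,\qquad\|\Psi'-\Psi\|_2^2\le2s.$$
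Using (19) and $\langle Xa,a\rangle=0$, we obtain
$$\mathbb E_b\phi_i-\mathbb E_a\phi_i=\langle\Psi',Y_0\Psi'\rangle=2\sqrt n\operatorname{Re}\big(\omega\langle Xa,b-a\rangle\big)+O(s).$$
Finally, $|\omega-1|\le2\|b-a\|_2$ and $\|Xa\|_2\le1$. Replacing $\omega$ by $1$ costs at most $4\sqrt n\|b-a\|_2^2$, which proves (10). ∎
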